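# Invexity as a Constraint Qualification and as Hidden Convexity for Generic Continuous-time Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study smooth continuous-time programs with pointwise inequality constraints, whose feasible sets are compact and contain strictly feasible points. The Kuhn-Tucker theorem fails on an open set of such problems. We prove that, for constraints in general position and every smooth objective, sufficiency of the Kuhn-Tucker conditions implies their necessity. We then characterize, through matrix-valued multipliers, the problems that become strongly convex after a smooth time-dependent change of variables and a positive rescaling of the constraints. On an open and dense set of data, these are exactly the KT-invex problems. This last equivalence is false when time is two-dimensional.

*Key words:* Continuous-time nonlinear programming, Kuhn-Tucker conditions, KT-invexity, constraint qualifications, hidden convexity.

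## 1 Introduction

The subject of this paper is the continuous-time nonlinear programming problem

$$\left.\begin{aligned}&\text{Minimize }\ \phi(x)=\int_0^T f(x(t),t)\,dt,\\&\text{subject to }\ g(x(t),t)\le 0,\ \ x(t)\in V\ \text{ a.e. in }[0,T],\\&\qquad\qquad\ \ x\in L^n_\infty[0,T].\end{aligned}\right\}\qquad\text{(CNP)}$$

The set $V\subset\mathbb R^n$ is open and bounded, and $f$ and $g=(g_1,\dots,g_m)$ are smooth ($C^\infty$) on $\mathbb R^n\times\mathbb R$. No convexity is required. We assume throughout:

**(H)** For every $t\in[0,T]$, the set $F(t)=\{x\in\overline V: g(x,t)\le0\}$ lies in $V$ and contains a point with $g(x,t)<0$.

Continuous-time programs go back to Bellman [2]. Their Kuhn-Tucker conditions have been shown to be necessary under qualifications of Slater [23], Mangasarian-Fromovitz [16] and constant rank [17] type, and recently under asymptotic regularity [18]. Sufficiency is governed by invexity. This notion is due to Hanson [7], and Craven [4] named it after the convex functions written in other coordinates, which are its basic examples (see also [9]). Martin [15] characterized the programs whose Kuhn-Tucker points are all optimal by a weaker property, KT-invexity. De Oliveira and Rojas-Medar [19] carried this characterization to continuous time.

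In [20], following Hanson [8], the same authors treat the invexity kernel and the multiplier as dual variables, and they state that invexity is also a constraint qualification. That statement needs further hypotheses: minimizing $\int x$ subject to the convex constraint $x^2\le0$ admits no multiplier. The question behind it is nevertheless a real one in continuous time. In ordinary programming, a small perturbation of the data restores the usual qualifications. In (CNP) they can fail at an instant in a way that no small perturbation removes, and the multipliers can then be unbounded (Example 3.2).

We prove three theorems.

1. If $g$ is in general position, which is an explicit open and dense condition, then for every $f$ sufficiency of the Kuhn-Tucker conditions implies their necessity. If the solution is also unique, the Mangasarian-Fromovitz condition holds at all feasible points and all times (Theorem 3.1).
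2. Without any genericity assumption, we give a necessary and sufficient condition for (CNP) to become strongly convex after a smooth substitution $x(t)=\Phi(u(t),t)$ and a positive rescaling of the constraints (Theorem 3.3).
3. On an open and dense set of data, (CNP) is KT-invex if and only if it is, in this sense, a strongly convex problem satisfying Slater's condition (Theorem 3.4). With two time variables this is false (Example 3.5).

The singularities of generic one-parameter programs were described by Kojima and Hirabayashi [14] and by Jongen, Jonker and Twilt [10,11], and our general position condition is modelled on their work. The regularity conditions in Theorem 3.4(a) come from Kojima's strong stability [13] and are close to the structural stability conditions of [12]. For an unconstrained function with one critical point, global normal forms are known [3,6]. As far as we know, Theorem 3.3 is new even for constrained programs that do not depend on time.

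Section 2 contains the definitions and auxiliary results. Section 3 contains the theorems and examples.

## 2 Preliminaries

Put $I=\{1,\dots,m\}$ and $g_0=f$. A prime denotes transposition, $\nabla$ and $\nabla^2$ refer to the space variable, $|\cdot|$ is the Euclidean norm, and $g^+$ is the componentwise positive part. The set

$$\Gamma=\{(x,t):t\in[0,T],\ x\in F(t)\}$$

is compact. For $(x,t)\in\Gamma$, let $I(x,t)=\{i\in I:g_i(x,t)=0\}$ and $I_0(x,t)=\{0\}\cup I(x,t)$. The data $(f,g)$ satisfying (H) are given the $C^2$ topology on $\overline V\times[0,T]$. Small perturbations preserve (H).

Let $P(t)$ be the problem of minimizing $f(\cdot,t)$ on $F(t)$. A point $x\in F(t)$ is a *Fritz John point* if

$$\sum_{j\in I_0(x,t)}\lambda_j\nabla g_j(x,t)=0$$

for some $\lambda_j\ge0$, not all zero. It is a *KT point* if one can take $\lambda_0=1$; the vector $(\lambda_i)_{i\in I}$, completed by zeros, is then a *multiplier*. The Mangasarian-Fromovitz condition (MFCQ) holds at $x$ if one cannot take $\lambda_0=0$. If $x$ is not a Fritz John point, Gordan's theorem gives $v$ with $\nabla g_j'v>0$ for all $j\in I_0(x,t)$.

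A multiplier satisfies the *strong second-order condition* (SSOC) if $\nabla^2f+\sum\lambda_i\nabla^2g_i$ is positive definite on

$$\{\xi:\nabla g_i'\xi=0\text{ for all }i\in I\text{ with }\lambda_i>0\}.$$

A KT point is *nondegenerate* if the active gradients are linearly independent, their multipliers are positive, and the same form is nonsingular on the same subspace. A form on $\{0\}$ counts as positive definite.

A feasible $y$ is a *KT point of* (CNP) if there is $\lambda\in L^m_\infty[0,T]$ such that $\lambda(t)$ is a multiplier of $y(t)$ for a.e. $t$. In view of [15,19], we call (CNP) *KT-invex* if all its KT points are optimal. We call it *robustly KT-invex* if this holds for all sufficiently close data.

We use measurable selections [21, Chapter 14] freely. In particular, $y$ is optimal if and only if $y(t)$ solves $P(t)$ a.e. If MFCQ holds on all of $\Gamma$, compactness bounds the multipliers uniformly. Every optimal solution is then a KT point, whatever the objective.

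We also use *Finsler's lemma*: if $A$ is positive definite on $\ker B$, then $A+NB'B$ is positive definite for large $N$. The next two results are quoted from the literature.

**Proposition 2.1** (Kojima [13]) *Suppose that MFCQ holds at a KT point of a finite-dimensional program and that all its multipliers satisfy SSOC. Then the point has a neighbourhood in which every sufficiently $C^2$-close program has exactly one KT point.*

**Proposition 2.2** (Morse theory with constraints [11]) *Let $M$ be defined by finitely many smooth inequalities with linearly independent active gradients. Let $\varphi$ be smooth, with $M\cap\{a\le\varphi\le b\}$ compact. If this slab contains no KT point of $\varphi$ on $M$, then $M\cap\{\varphi\le a\}$ is a deformation retract of $M\cap\{\varphi\le b\}$. If it contains exactly one, which is nondegenerate and has value in $(a,b)$, then the larger set is obtained from the smaller, up to homotopy, by attaching one cell.*

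By excision, the homology of the slab relative to $M\cap\{\varphi=a\}$ is zero in the first case and nonzero in the second.

Call $(x,t)\in\Gamma$ *singular* if there is a nontrivial relation $\sum_{i\in S}\mu_i\nabla g_i(x,t)=0$, where $S=I(x,t)$. We say that $g$ is *in general position* if at every singular point:

- **(G1)** $\mu$ is unique up to a factor, and $\mu_i\ne0$ for all $i\in S$;
- **(G2)** $\sum\mu_i\partial_tg_i\ne0$;
- **(G3)** $Q=\sum\mu_i\nabla^2g_i$ is nonsingular on $W=\{\xi:\nabla g_i'\xi=0,\ i\in S\}$;
- **(G4)** $0<t<T$, and no other singular point has the same $t$.

By (G1), $\dim W=n-|S|+1$. By (G1) and (G2), the gradients of the active constraints with respect to $(x,t)$ are linearly independent throughout $\Gamma$.

**Proposition 2.3** *General position is an open condition, and it allows only finitely many singular points. For any $g$, the constraints $g_i+b_i'x+c_i$ are in general position for almost every small $(b,c)$.*

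PROOF. For nonempty $S\subset I$ and unit vectors $\mu\in\mathbb R^S$, put

$$E_S(x,t,\mu)=\Big(g_S(x,t),\ \sum_{i\in S}\mu_i\nabla g_i(x,t)\Big).$$

The domain and the range both have dimension $n+|S|$. With $B=D_xg_S$, the derivative at a zero has the form

$$(\xi,\tau,\nu)\mapsto(B\xi+\tau\,\partial_tg_S,\ Q\xi+\tau e+B'\nu),\qquad\nu\perp\mu,$$

for some vector $e$. It is invertible exactly when $\ker B'=\mathbb R\mu$ and (G2), (G3) hold. Indeed, for an element of the kernel these conditions give successively $\tau=0$, $\xi=0$ and $\nu=0$. Conversely, failure of (G2) destroys surjectivity, and failure of either other condition gives a kernel element with $\tau=0$.

Let $g$ be in general position. As the data tend to $g$, their singular points and unit relations can accumulate only at those of $g$. By (G1) the active sets eventually agree. The inverse function theorem and compactness now give finiteness and openness.

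For the perturbed constraints, $E_S$ is a submersion with respect to $(b,c)$. By Sard's theorem, all its zeros are regular for almost every $(b,c)$. The regular zeros lie on countably many smooth local branches $(b,c)\mapsto(x,t,\mu)$.

A branch does not depend on $c_j$ for $j\notin S$. So, outside a null set of parameters, no such constraint vanishes on it. Every relation at a singular point then has full support, which gives (G1). Regularity gives (G2) and (G3). Along a branch,

$$(\mu'\partial_tg_S)\,dt=-\sum_{i\in S}\mu_i\,(x'db_i+dc_i).\tag{1}$$

The form $dt$ is nonzero and determines $x$. Hence the parameters for which $t\in\{0,T\}$, or two branches with different $x$ have the same $t$, form a null set. This gives (G4). ∎

We say that (CNP) is *convexifiable* if there are

- a relatively open set $\Omega\subset\mathbb R^n\times[0,T]$ with convex sections,
- a smooth diffeomorphism $(u,t)\mapsto(\Phi(u,t),t)$ of $\Omega$ onto a neighbourhood of $\Gamma$ in $V\times[0,T]$, and
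- smooth functions $a_i>0$ on $\Omega$,

such that $f(\Phi(u,t),t)$ and all $a_i(u,t)\,g_i(\Phi(u,t),t)$ have uniformly positive definite Hessians in $u$. The substitution $x(t)=\Phi(u(t),t)$ preserves feasibility, cost and KT points. The new problem is strongly convex and satisfies Slater's condition by (H). In particular, (CNP) is then KT-invex.

Fix $(x,t)\in\Gamma$. Put $T_0=\mathbb R^n$ and $T_i=\nabla g_i^\perp$ for $i\in I(x,t)$. A *matrix multiplier* is a nonzero family of positive semidefinite matrices $M_j$, $j\in I_0(x,t)$, with range $M_j\subset T_j$ and

$$\sum_j(\zeta'M_j\zeta)\,\nabla g_j=0\quad\text{for all }\zeta\in\mathbb R^n.\tag{2}$$

We introduce the condition

**(M)** $\ \sum_j\operatorname{tr}(M_j\nabla^2g_j)>0$ for every matrix multiplier.

**Proposition 2.4** *Let $x$ be a KT point of $P(t)$ at which MFCQ holds.*

*(a) Condition (M) holds if and only if there is a homogeneous quadratic map $G:\mathbb R^n\to\mathbb R^n$ with*

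$$\xi'\nabla^2g_j\,\xi+\nabla g_j'\,G(\xi)>0\quad\text{for }0\ne\xi\in T_j,\ j\in I_0(x,t).\tag{3}$$

*(b) Condition (M) implies SSOC for all multipliers. The converse holds if the set of multipliers is a simplex, for instance a point or a segment.*

PROOF. (a) As $G$ varies, the tuples of forms in (3) fill an affine subspace. By separation, it misses the open cone of positive definite tuples exactly when some nonzero positive semidefinite tuple $(M_j)$, supported on the $T_j$, annihilates its linear part and has $\sum\operatorname{tr}(M_j\nabla^2g_j)\le0$. The maps $G(\xi)=(\zeta'\xi)^2e$ span all quadratic maps, so the annihilation condition is (2).

(b) For the first statement take $M_j=\lambda_j\xi\xi'$, with $\lambda_0=1$.

For the converse, let $\lambda^k$ be the vertices of the simplex, extended by $\lambda^k_0=1$. They are linearly independent and, by MFCQ, generate the cone of nonnegative relations among the $\nabla g_j$. By (2), the vector $(\zeta'M_j\zeta)_j$ lies in this cone. Its coordinates are therefore nonnegative quadratic forms $\zeta'X_k\zeta$, and $M_j=\sum_k\lambda^k_jX_k$. The range of $X_k$ lies in $T_i$ whenever $\lambda_i^k>0$, and some $X_k$ is nonzero. Thus SSOC gives

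$$\sum_j\operatorname{tr}(M_j\nabla^2g_j)=\sum_k\operatorname{tr}\Big(X_k\sum_j\lambda^k_j\nabla^2g_j\Big)>0.\qquad∎$$

## 3 Main Results

We begin with the sense in which invexity is a constraint qualification. The objective is not assumed to be generic.

**Theorem 3.1** *Let $g$ satisfy (H) and be in general position, and let $f$ be any smooth function.*

*(a) (CNP) has a KT point.*

*(b) If (CNP) is KT-invex, then every optimal solution is a KT point.*

*(c) If (CNP) has only one KT point, in particular if it is KT-invex with a unique solution, then MFCQ holds on all of $\Gamma$. The Kuhn-Tucker conditions are then necessary for every other objective as well.*

PROOF. (a) We use a penalty argument of the kind employed by Arutyunov [1] for abnormal problems.

Fix $t_0\in[0,T]$. An isolated point of $F(t_0)$ is singular, so there is at most one. Let $O$ be an open ball about it whose closure contains no other point of $F(t_0)$, and let $O=\emptyset$ if there is none. Put $K=\overline V\setminus O$. The set $K\cap F(t_0)$ lies in the interior of $K$ and contains a strictly feasible point.

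We claim that, for some $k$ and all $t$ near $t_0$, every minimizer of $f(\cdot,t)+k|g^+(\cdot,t)|$ on $K$ is feasible and interior to $K$.

Otherwise there are $t_k\to t_0$ and minimizers $u_k$ violating the claim. Comparison with the strictly feasible point gives $|g^+(u_k,t_k)|=O(1/k)$. Along a subsequence, $u_k\to u\in K\cap F(t_0)$. So $u_k$ is interior, and hence infeasible. We may assume that $S=\{i:g_i(u_k,t_k)\ge0\}$ is constant and that

$$\mu^k=g_S(u_k,t_k)/|g_S(u_k,t_k)|\to\mu\ge0.$$

Near $u_k$ we have $|g^+|\le|g_S|$, with equality at $u_k$. Thus $u_k$ is a local minimizer of the smooth function $f/k+|g_S|$. The first-order condition gives $\sum_S\mu_i\nabla g_i(u,t_0)=0$ in the limit. By (G1), $S=I(u,t_0)$ and $\mu>0$.

The subspace $W_k=\{\xi:D_xg_S(u_k,t_k)\xi\in\mathbb R\mu^k\}$ has dimension at least $n-|S|+1=\dim W$. On it, the Hessian of $|g_S|$ equals $\sum\mu^k_i\nabla^2g_i$, and this form is at least $-O(1/k)$ by the second-order condition. Any limit of the $W_k$ lies in $W$, because $\mu'D_xg_S(u,t_0)=0$, and therefore equals $W$. So $Q$ is positive semidefinite on $W$, and positive definite by (G3).

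By Finsler's lemma, $\sum_S g_i(\mu_i+Ng_i)$, taken at time $t_0$, has a strict local minimum $0$ at $u$ for large $N$. This function is nonpositive at nearby feasible points. Hence $u$ is isolated in $F(t_0)$, contradicting $u\notin O$. The claim follows.

For $t$ near $t_0$, the function $w(t)=\min_K(f+k|g^+|)$ is Lipschitz. By the claim and the first-order condition for the penalized function, the minimum is attained at a KT point of $P(t)$ having a multiplier of norm at most $k$. Cover $[0,T]$ by finitely many such intervals and select measurably. We obtain a KT point $\hat y$ of (CNP) such that $w(t)=f(\hat y(t),t)$ is Lipschitz on each interval of a finite partition.

(b) Now $\hat y$ is optimal, so $f(\cdot,t)\ge w(t)$ on $F(t)$ for a.e. $t$. By continuity, $f\ge w$ at every strictly feasible $(x,t)$ with $t$ interior to an interval of the partition. The active gradients in $(x,t)$ are independent, so such points are dense in the corresponding part of $\Gamma$, and the inequality holds on all of that part.

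Let $y$ be optimal. For a.e. $t$, we have $f(y(t),t)=w(t)$ and the derivative $\dot w(t)$ exists. Then $(y(t),t)$ is a local minimizer of $f-w$ on $\Gamma$. The Kuhn-Tucker theorem in $\mathbb R^{n+1}$ gives $\lambda(t)\ge0$, supported on the active set, with

$$(\nabla f,\ \partial_tf-\dot w)+\sum_i\lambda_i(t)\,(\nabla g_i,\ \partial_tg_i)=0.$$

The independence is uniform on the compact set $\Gamma$, and $\dot w$ is bounded. So $\lambda\in L^m_\infty[0,T]$, and $y$ is a KT point.

(c) For a.e. $t$, $\hat y(t)$ is the only KT point of $P(t)$. Otherwise, for some $k$ and a set of times of positive measure, there would be KT points at distance at least $1/k$ from $\hat y(t)$ with multipliers of norm at most $k$. Substituting a selection of them for $\hat y$ would give a second KT point of (CNP). Call $t$ *good* if this uniqueness holds and no singular point has time $t$.

For good $t$, the set $F(t)$ is contractible. Indeed, $\hat y(t)$ is its only Fritz John point, and so the only minimizer. Let $\varepsilon>0$. Gordan's theorem and a partition of unity give a vector field on $F(t)$ that strictly decreases all active constraints, and strictly decreases $f$ where $f\ge\min f+\varepsilon$. Its flow preserves $F(t)$ and carries it in finite time into $\{f\le\min f+\varepsilon\}$. Since $F(t)$ is a manifold with corners, for small $\varepsilon$ this sublevel set lies in a contractible neighbourhood of $\hat y(t)$ in $F(t)$.

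Suppose that MFCQ fails at $(x_0,t_0)$. This point is singular, with $\mu>0$. By (G2) we can scale $\mu$ so that $\sigma+\sum\mu_i\partial_tg_i=0$ with $\sigma=\pm1$. The tangent space to the active constraints in $\mathbb R^{n+1}$ is $W\times\{0\}$. Hence, by (G3), $(x_0,t_0)$ is a nondegenerate KT point of the function $\sigma t$ on $\Gamma$. It is not a KT point of $-\sigma t$.

Choose good times $a<t_0<b$ in $(0,T)$ so that $\Gamma\cap\{a\le t\le b\}$ contains no other singular point. It then contains no other KT point of $\pm t$. Proposition 2.2, applied to $-\sigma t$, shows that this slab has the homology of one of its ends, and so of a point. Applied to $\sigma t$, it shows that the slab has nonzero homology relative to the other end. That end is also contractible, a contradiction. ∎

Neither KT-invexity nor general position can be omitted from (b).

**Example 3.2** *Let $n=1$, $T=1$, $V=(-2,5)$ and $f=x$.*

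*(i) The constraint $g=(x^2-t+\frac12)((x-3)^2-1)$ is in general position, with the single singular point $(0,\frac12)$. For $t>\frac12$ the solution is $-\sqrt{t-1/2}$, and its multiplier $1/|\partial_xg|$ is unbounded. So the optimal solution is not a KT point, while $y\equiv2$ is a KT point that is not optimal. The singular point persists under small perturbations of the data, and so do both failures.*

*(ii) The constraints $g_1=t-\frac12-x^3$, $g_2=x-2$ violate only (G3). For $t\neq\frac12$, the only KT point of $P(t)$ is its minimizer, with multiplier $\frac13|t-\frac12|^{-2/3}$. Thus (CNP) is KT-invex, but its solution is not a KT point.*

The next theorem determines which problems are convex in disguise. General position is not assumed.

**Theorem 3.3** *Under (H), (CNP) is convexifiable if and only if, for every $t\in[0,T]$, MFCQ holds on $F(t)$, $P(t)$ has exactly one KT point, and (M) holds at that point.*

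PROOF. Suppose that (CNP) is convexifiable. Convexity and Slater's condition give MFCQ, and strong convexity gives uniqueness of the KT point. Both properties pass back to $P(t)$. At the KT point, if $\xi=D\Phi\,\zeta\in T_j$, the second derivative of $a_j\,g_j\circ\Phi$ along $\zeta$ (with $a_0=1$) is

$$a_j\big(\xi'\nabla^2g_j\,\xi+\nabla g_j'\,D^2\Phi(\zeta,\zeta)\big).\tag{4}$$

This gives (3), and hence (M).

Conversely, let $y(t)$ be the KT point of $P(t)$. It is the minimizer and the only Fritz John point. The Fritz John points form a compact subset of $\Gamma$, so $y$ is continuous. Write $B_r$ for the closed ball of radius $r$ about $0$.

*Step 1: convex coordinates near the solution.* A map $G$ satisfying (3) at $(y(t),t)$ also satisfies it at nearby times, and (3) is a convex condition on $G$. A partition of unity therefore gives maps $G_t$ satisfying (3) and depending smoothly on $t$. Consider the charts

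$$\psi(z)=c+z+\tfrac12G_t(z).$$

By Finsler's lemma and compactness, there are $\rho,\gamma,N>0$ such that, for all $t$ and all $c$ with $|c-y(t)|\le\rho$:

- $\psi$ embeds $B_{2\rho}$ in $V$, and $f\circ\psi$ has Hessian at least $2\gamma$ there;
- for each $i\in I$, either $g_i\circ\psi<0$ on $B_{2\rho}$, or $\exp(Ng_i\circ\psi)$ has positive definite Hessian on $B_{2\rho}$.

Here the second alternative is arranged for $t$ in a neighbourhood of the compact set $\{t:g_i(y(t),t)=0\}$, and the first for the remaining $t$.

By MFCQ and a partition of unity, there is a continuous $d(t)$ that strictly decreases the constraints active at $y(t)$. For small $s>0$, the curve $y+sd$ is strictly feasible. Smoothing it, we obtain a smooth strictly feasible curve $c(t)$ arbitrarily close to $y(t)$. Let $\psi_t$ be the chart centred at $c(t)$. Take $c$ so close to $y$ that $y(t)\in\psi_t(B_\rho)$ and $f(c(t),t)-f(y(t),t)<\gamma\rho^2/4$.

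At feasible points $z\in B_{2\rho}$, convexity gives

$$z'\nabla(f\circ\psi_t)\ge f(\psi_t(z),t)-f(c(t),t)+\gamma|z|^2>0\quad\text{if }|z|\ge\rho/2,$$

$$z'\nabla\exp(Ng_i\circ\psi_t)\ge1-\exp(Ng_i(c(t),t))>0\quad\text{if }i\text{ is active}.$$

*Step 2: star-shaped coordinates on the whole feasible set.* We extend the chart along a flow, a standard device that is also used in [3].

No feasible point outside $\psi_t(B_\rho)$ is a Fritz John point. Gordan's theorem, Step 1 and a partition of unity give a smooth field $v(x,t)$, compactly supported in $V$, with the following properties:

- on $\psi_t(B_\rho)$ it is the image under $\psi_t$ of the radial field $z$;
- $\nabla g_i'v>0$ at all feasible points where $i$ is active;
- $\nabla f'v>0$ at all feasible points outside $\psi_t(\operatorname{int}B_{\rho/2})$.

Let $\varphi^s_t$ be the flow of $v(\cdot,t)$. The backward flow preserves $F(t)$. It brings every point of $F(t)$ into $\psi_t(B_\rho)$, since $f$ decreases at a uniform rate until then. Define

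$$\Psi_t(z)=\varphi^s_t\big(\psi_t(e^{-s}z)\big)\quad\text{for any }s\text{ with }e^{-s}|z|\le\rho.$$

This does not depend on $s$, and it is smooth in $(z,t)$. It is a diffeomorphism of $\mathbb R^n$ onto an open subset of $V$ containing $F(t)$. It equals $\psi_t$ on $B_\rho$ and carries the radial field to $v$.

From now on, write $g_j$ for $g_j\circ\Psi_t$. The feasible sets are star-shaped about $0$. By compactness there is $\kappa>0$ such that, for every feasible $(z,t)$ and every $j\in I_0(z,t)$,

$$z'\nabla g_j\ge\kappa\quad\text{if }|z|\ge\rho/2,\tag{5}$$

$$\xi'\nabla^2g_j\,\xi\ge\kappa|\xi|^2\quad\text{if }|z|\le\rho\text{ and }\xi\in T_j.\tag{6}$$

Let $C$ bound $|z|$, $|\nabla g_j|$ and $\|\nabla^2g_j\|$ at feasible points.

*Step 3: radial compression.* Take a smooth radial function $\theta$ that vanishes on $B_{\rho/2}$, has positive definite Hessian outside it, and equals $1$ on the sphere of radius $3\rho/4$. On $U=\operatorname{int}B_{3\rho/4}$, and for $k\ge2$, put

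$$q=(1-\theta)^{1/k},\qquad Z(u)=u/q(u).$$

The map $Z$ is a radial diffeomorphism of $U$ onto $\mathbb R^n$.

Let dots denote derivatives along a direction $\zeta\ne0$, and put $z=Z(u)$, $\xi=\dot z$ and $\alpha=-\dot q/q$. Differentiating $qz=u$ and $q^k=1-\theta$ twice gives

$$\xi=\frac{\zeta}{q}+\alpha z,\qquad\ddot z=2\alpha\xi+\beta z,\qquad\beta=-\frac{\ddot q}{q}=(k-1)\alpha^2+\frac{\ddot\theta}{kq^k}.$$

So the second derivative of $g_j\circ Z$ along $\zeta$ is

$$H=\xi'\nabla^2g_j\,\xi+2\alpha\,\nabla g_j'\xi+\beta\,z'\nabla g_j.$$

We show that, for one large $k$, $H>0$ whenever $(z,t)$ is feasible, $j\in I_0(z,t)$ and $\xi\in T_j$. There are three cases.

If $|u|\le\rho/2$, then $z=u$ and $\alpha=\beta=0$, so (6) applies.

If $|u|>\rho/2$ and $|z|\le\rho$, then (5) and (6) give

$$H\ge\kappa|\xi|^2-2C|\alpha||\xi|+\kappa(k-1)\alpha^2.$$

This is positive once $\kappa^2(k-1)>C^2$.

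If $|z|>\rho$, then $q<3/4$ and $1/4<\theta<1$. Hence $\ddot\theta\ge c_0|\zeta|^2$ with $c_0>0$ independent of $k$. With $C_1$ depending only on $C$, (5) gives

$$H\ge-C_1\Big(\alpha^2+\frac{|\zeta|^2}{q^2}\Big)+\kappa(k-1)\alpha^2+\frac{\kappa c_0}{k}\Big(\frac43\Big)^{k-2}\frac{|\zeta|^2}{q^2}.$$

This too is positive for large $k$.

Fix such a $k$ and put $\Phi(u,t)=\Psi_t(Z(u))$. Let $K\subset U\times[0,T]$ be the compact set corresponding to $\Gamma$, with sections $K_t$. The objective now has positive definite Hessian on $K$. Each active constraint has positive definite Hessian on its tangent hyperplane.

*Step 4: rescaling the constraints.* Fix $i\in I$ and let $h=\exp(Ng_i\circ Z)-1$, with a new large $N$. By Finsler's lemma and compactness, $\nabla^2h$ is positive definite on $K\cap\{h\ge-3\delta\}$ for some $\delta>0$.

Since this holds for every $i$, each $K_t$ is locally convex. It is also closed and star-shaped. By the Tietze-Nakajima theorem [22], a closed, connected, locally convex subset of $\mathbb R^n$ is convex. So $K_t$ is convex.

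Choose a smooth, convex, nondecreasing function $\chi$ with $\chi(s)=s$ for $s\ge-2\delta$ and $\chi$ constant for $s\le-3\delta$. Choose a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ for $s\le-2\delta$ and to $0$ for $s\ge-\delta$. Put

$$\tilde g_i=\chi(h)+\varepsilon\,\omega(h)|u|^2.$$

The Hessian of $\chi(h)$ is positive semidefinite on $K$ and positive definite on $K\cap\{h\ge-2\delta\}$. On the rest of $K$, the added term has Hessian $2\varepsilon$ times the identity. So $\nabla^2\tilde g_i$ is positive definite on $K$ for small $\varepsilon>0$.

Moreover, $\tilde g_i=h$ where $h\ge-\delta$, and $\tilde g_i<0$ elsewhere if $\varepsilon$ is small. Hence $a_i=\tilde g_i/(g_i\circ Z)$ extends to a smooth positive function.

Finally, let $\Omega=\{(u,t):\operatorname{dist}(u,K_t)<r\}$. Its sections are convex. It is relatively open, because strictly feasible points are dense in $K_t$ and remain feasible at nearby times. For small $r$, all the Hessians are uniformly positive definite on $\Omega$. ∎

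We now combine the two theorems.

**Theorem 3.4** *Consider smooth data satisfying (H).*

*(a) (CNP) is robustly KT-invex if and only if the following condition holds.*

> **(R)** *For every $t$, MFCQ holds on $F(t)$, $P(t)$ has exactly one KT point, and all its multipliers satisfy SSOC.*

*(b) If $g$ is in general position, then (CNP) is robustly KT-invex if and only if it is convexifiable.*

*(c) On an open and dense set of data, (CNP) is KT-invex if and only if it is convexifiable.*

PROOF. Call a KT point $x$ of $P(t)$ *spurious* if it is nondegenerate and some strictly feasible point has a smaller value of $f(\cdot,t)$. By the implicit function theorem, such a point persists under small changes of $t$ and of the data.

Let $\mathcal N$ be the set of data for which $g$ is in general position and some $P(t)$ has a spurious point. By Proposition 2.3, $\mathcal N$ is open, and all data having a spurious point lie in $\overline{\mathcal N}$. No problem in $\mathcal N$ is KT-invex: take the KT point of Theorem 3.1(a) and replace it by the spurious branch on a short interval.

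We claim that data outside $\overline{\mathcal N}$ satisfy (R).

*Uniqueness and SSOC.* Let $x$ be a KT point of $P(t)$. By Carathéodory's theorem it has a *basic* multiplier $\lambda$, that is, one whose support $S$ indexes linearly independent gradients. For any such $\lambda$, put $r=|\cdot-x|^2$ and consider the data

$$f-\varepsilon r,\qquad g_i-\varepsilon r\ \ (i\in S),\qquad g_i-\varepsilon\ \ (i\notin S).$$

The point $x$ remains a KT point, now with active set $S$. The Hessian of the Lagrangian is lowered by $2\varepsilon(1+\sum_S\lambda_i)$ times the identity. So $x$ is nondegenerate for all small $\varepsilon>0$.

If some other point of $F(t)$ had cost at most $f(x,t)$, it would become strictly feasible and strictly better than $x$. If SSOC failed for $\lambda$, then $x$ would not be a local minimizer of the perturbed problem. Better strictly feasible points would again exist, because the active gradients are independent. In both cases $x$ would be spurious for all small $\varepsilon$, which is impossible.

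Thus any KT point is the unique minimizer of $P(t)$, and SSOC holds for its basic multipliers.

*MFCQ.* By what we have just proved and Theorem 3.1(a),(c), MFCQ holds on $\Gamma$ for all data outside $\overline{\mathcal N}$ whose constraints are in general position.

Suppose it fails at $(x_0,t_0)$ for some other data outside $\overline{\mathcal N}$. Choose a nontrivial nonnegative relation $\mu$ among the active gradients, with minimal support $S$. By minimality, it is the only relation on $S$ up to a factor. Replace the constraints by

$$g_i+\varepsilon(|x-x_0|^2+t-t_0)\ \ (i\in S),\qquad g_i-\varepsilon\ \ (i\notin S).$$

For all small $\varepsilon>0$, $(x_0,t_0,\mu/|\mu|)$ is a regular zero of $E_S$. By (1), adding a much smaller constant moves its time into $(0,T)$ if necessary. This zero remains feasible, with $\mu>0$, under a further small perturbation into general position. The perturbed data are still outside $\overline{\mathcal N}$ and violate MFCQ, a contradiction.

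Hence MFCQ holds, and the minimizer of $P(t)$ is a KT point. Its multipliers form a polytope whose vertices are basic. SSOC passes to convex combinations, since enlarging the support shrinks the subspace. This proves the claim.

(a) Robustly KT-invex data lie outside $\overline{\mathcal N}$, so they satisfy (R).

Conversely, assume (R), and take data converging to $(f,g)$ and times $t_k\to t_0$. All Fritz John points of the corresponding programs converge to the KT point of $P(t_0)$. Eventually they satisfy MFCQ, and by Proposition 2.1 there is only one of them, which must be the minimizer. Since $[0,T]$ is compact, all sufficiently close problems are KT-invex.

(b) By (G1), each nonempty bounded set of multipliers is a point or a segment. Proposition 2.4(b) then shows that (R) is equivalent to the condition of Theorem 3.3.

(c) Let $\mathcal R$ be the open set of robustly KT-invex data with $g$ in general position. By the claim, (a) and Proposition 2.3, $\mathcal N\cup\mathcal R$ is open and dense. Both properties in (c) hold on $\mathcal R$, and both fail on $\mathcal N$. ∎

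Part (b) uses the fact that, with one time variable, generic multiplier sets have dimension at most one. The next example shows that general position cannot be dropped from (b), and that (c) fails with two time variables.

**Example 3.5** *Write $x=(p,h)\in\mathbb R^2\times\mathbb R$, let $V$ be the open ball of radius $2$, and put $s_i=(\cos\frac{2\pi i}5,\sin\frac{2\pi i}5)$. Consider the time-independent data*

$$f=h-\tfrac1{10}|p|^2,\qquad g_i=s_i'p-h\ \ (1\le i\le5),\qquad g_6=h-1.$$

*This problem is robustly KT-invex but not convexifiable. If $t_1$ is added to $g_4$ and $t_2$ to $g_5$, with $(t_1,t_2)$ in a small square about $0$, then all nearby problems over that square are KT-invex and none is convexifiable.*

The constraints are affine and strictly feasible, so MFCQ holds. On the feasible pyramid, $|p|\le\frac54h$. Thus, at feasible $x\ne0$, we have $x'\nabla f=h-\frac15|p|^2>0$ and $x'\nabla g_i\ge0$ for active $i$. So $0$ is the only KT point.

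Every multiplier at $0$ has at least three positive entries, and any three of the five gradients are independent. Therefore SSOC holds trivially, and so does (R). As in the proof of Theorem 3.4(a), every nearby program has its minimizer as its only KT point.

With the two time variables, the system $g_1=\dots=g_5=0$ has a regular solution $(x,t_1,t_2)=0$, which persists under perturbation. At that solution write $\nabla g_i=\sigma_i-\tau_i\nabla f$, with $\sigma_i\perp\nabla f$ and $\tau_i>0$. Let $e_i$ be $\sigma_i$ rotated through a right angle in the plane $\nabla f^\perp$.

Consider the equations $\sum_{i=1}^5m_iC(\sigma_i)=0$ for all cubic forms $C$ on that plane. They have rank four, since no two $\sigma_i$ are parallel. For the unperturbed data, $m_i=1$ is a solution, because a cubic form on the circle contains only the frequencies $1$ and $3$. So a nearby positive solution persists.

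The matrices $M_i=m_ie_ie_i'$ and $M_0=\sum\tau_iM_i$ form a matrix multiplier, because

$$\sum_j(\zeta'M_j\zeta)\nabla g_j=\sum_im_i(\zeta'e_i)^2\sigma_i=0.$$

The sum $\sum\operatorname{tr}(M_j\nabla^2g_j)$ equals $-1$ for the unperturbed data and stays negative nearby. Hence (3) has no solution, and by (4) no convexification exists.

Finally, a convexifiable problem has a smooth, time-dependent invexity kernel. If $x=\Phi(u,t)$ and $y=\Phi(\bar u,t)$, then $\eta(x,y,t)=D_u\Phi(\bar u,t)(u-\bar u)$ is a common kernel for the objective and the rescaled constraints. Its second-order term is $-\frac12G(x-y)$, where $G$ is the quadratic map supplied by (4). Proposition 2.4 is therefore a second-order form of the duality between kernels and multipliers proposed in [8,20].
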